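# A Complexity Dichotomy for Autoregressive Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an autoregressive bandit, the reward follows an autoregressive process whose coefficients are set by the learner's action. Existing efficient algorithms require non-negative coefficients. We determine how far this assumption can be relaxed. Let $\omega$ be the smallest total effect that a unit shock can have on present and future rewards, over all action sequences. If $\omega\ge0$, a myopic optimistic algorithm has regret $\widetilde O(\sqrt T)$, whatever the signs of the coefficients. If $\omega<0$, then on every neighborhood of the model no polynomial-time learner has regret $T^{1-\delta}$ times a polynomial in the model size, for any $\delta>0$, unless $\mathsf{NP}=\mathsf{RP}$. This holds even when the parameters are known, and it classifies every open class of stable models. In particular, models with $n\ge2$ actions whose absolute coefficients sum to at most $\Gamma_0<1$ have a computational phase transition at exactly $n\Gamma_0=1$. With many actions, negative coefficients of total size $\nu$ force efficient learners to suffer regret $\Omega(\nu T)$, even under Gaussian noise. This rate is tight for bounded noise.

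## 1 INTRODUCTION

In many sequential decision problems, today's reward feeds into tomorrow's. Bacchiocchi et al. (2024) capture this with the *Autoregressive Bandit* (ARB), where the reward is an autoregressive (AR) process with action-dependent parameters. They assume that all coefficients are non-negative. The myopic policy is then optimal, and their algorithm AR-UCB attains regret $\widetilde O(\sqrt T)$ without any planning. This sets ARBs apart from general nonlinear control, where regret guarantees typically rest on a planning oracle.

The sign restriction excludes common effects, such as fatigue or the dip in sales after a promotion. It leaves two questions open. Which ARBs can be learned efficiently? Can a better planner reach models on which myopic play fails?

**Original Contribution** We answer both questions for every open class of stable models, that is, every class that tolerates small perturbations of its members.

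- We introduce the *worst-case multiplier* $\omega$. Unless $\mathsf{NP}=\mathsf{RP}$, an open class is efficiently learnable if and only if $\omega\ge0$ throughout it. This yields the sharp threshold $n\Gamma_0=1$ (Section 2).
- When $\omega\ge0$, AR-UCB has regret $\widetilde O(\sqrt T)$. The coefficients need neither be non-negative nor have absolute sum below one (Section 3).
- Our main technical result embeds an NP-complete problem in an arbitrarily small perturbation of *any* stable model with $\omega<0$, without adding actions (Section 4).
- With many actions, the price of negative coefficients is linear regret, and we find its order (Section 5).

## 2 PROBLEM FORMULATION

This section defines the learning problem (Section 2.1) and the multiplier (Section 2.2), and then states the dichotomy (Section 2.3). Omitted proofs are in Appendix A.

### 2.1 Setting

Write $[n]=\{1,\dots,n\}$ and $x^\pm=\max\{\pm x,0\}$. At round $t\ge1$ the learner picks $a_t\in[n]$ and observes

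$$x_t=\gamma_0(a_t)+\sum_{i=1}^k\gamma_i(a_t)x_{t-i}+\xi_t,$$

where $x_t=0$ for $t\le0$. Let $\theta(a)=(\gamma_0(a),\dots,\gamma_k(a))$ and $z_{t-1}=(1,x_{t-1},\dots,x_{t-k})$. The conditional mean of action $a$ is $\mu_t(a)=\langle\theta(a),z_{t-1}\rangle$.

We call $\gamma=(\gamma_i(a))_{i\ge1,a\in[n]}$ the *kernel*. Its entries have arbitrary signs. We pad it with zeros so that kernels of different orders can be compared, and set

$$\|\gamma\|=\sum_{i\ge1}\max_a|\gamma_i(a)|,\qquad \Gamma(\gamma)=\max_a\sum_{i\ge1}|\gamma_i(a)|.$$

For fixed $n$ these norms are equivalent. Balls and open sets are taken in the space of all finite-order kernels with $n$ actions.

For an action sequence $\mathbf a=(a_1,a_2,\dots)$, the *impulse response* is

$$h_0=1,\qquad h_t(\mathbf a)=\sum_{i=1}^t\gamma_i(a_t)h_{t-i}(\mathbf a).$$

Let $\bar h_t=\max_{\mathbf a}|h_t(\mathbf a)|$ and $\kappa=\sum_{t\ge0}\bar h_t$.

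**Assumption 1.**

a. (Boundedness) $|\gamma_0(a)|\le1$, and the $\xi_t$ are i.i.d., zero-mean and 1-subgaussian.

b. (Stability) $\kappa<\infty$. The learner knows $k$ and an integer $B\ge\max\{\kappa,\|\gamma\|\}$.

By Lemma 1 below, Assumption 1.b amounts to exponential stability under arbitrary switching. It holds whenever $\Gamma(\gamma)<1$, because then $\bar h_t\le\Gamma(\gamma)^{\lceil t/k\rceil}$.

**Policies and Regret** A policy $\pi$ chooses actions from the past observations, possibly at random. Its value is $J_T(\pi)=\mathbb E\sum_{t\le T}x_t$, and its regret is $R(\pi,T)=\sup_{\pi'}J_T(\pi')-J_T(\pi)$.

A class of kernels is *efficiently learnable* if there are $\delta>0$ and a randomized learner, running in time $\mathrm{poly}(n,k,B,T)$, such that

$$R(\pi,T)\le\mathrm{poly}(n,k,B)\,T^{1-\delta}$$

on every instance that satisfies Assumption 1 and has its kernel in the class. Real-valued rewards are read to polynomially many bits.

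### 2.2 The Worst-Case Multiplier

The total effect of a unit shock under $\mathbf a$ is $W(\mathbf a)=\sum_{t\ge0}h_t(\mathbf a)$. This is a continuous function on the compact space of action sequences, so we may define

$$\omega=\min_{\mathbf a}W(\mathbf a),\qquad\bar\omega=\max_{\mathbf a}W(\mathbf a).$$

Thus $\omega\ge0$ says that, under any fixed course of action, a higher reward today is never a net loss in the long run.

Let $A_{\mathbf a}$ be the strictly lower-triangular matrix with $A_{\mathbf a}(t,t-i)=\gamma_i(a_t)$, and let $G_{\mathbf a}=(I-A_{\mathbf a})^{-1}$. Then $G_{\mathbf a}(s+j,s)=h_j(a_{s+1},a_{s+2},\dots)$, and

$$\sum_{t=1}^Tx_t=\sum_{s=1}^Tw^T_s(\mathbf a)\,\big(\gamma_0(a_s)+\xi_s\big),\qquad w_s^T(\mathbf a):=\sum_{t=s}^TG_{\mathbf a}(t,s).\tag{1}$$

For a family $X=(X_{\mathbf a})$ of lower-triangular matrices, put $\|X\|=\sum_{j\ge0}\sup_{\mathbf a,s}|X_{\mathbf a}(s+j,s)|$. This norm is submultiplicative and bounds all absolute row and column sums. We have $\|A\|=\|\gamma\|$ and $\|G\|=\kappa$.

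**Lemma 1 (Perturbation and Decay).** *Let $\gamma$ satisfy Assumption 1.b.*

*(a) Let $\gamma'=\gamma+d$ with $\kappa\|d\|\le1/2$. Mark its quantities by primes, and put $D=A'-A$. Then*

$$\kappa'\le2\kappa,\qquad\|G'-G\|\le2\kappa^2\|d\|,\qquad\|G'-G-GDG\|\le2\kappa^3\|d\|^2.$$

*(b) $\sum_te^{t/(4kB^2)}\bar h_t\le2B$. In particular, $\sum_tt\,\bar h_t\le8kB^3$.*

*(c) $\bar\omega>0$.*

By (a), the stable kernels form an open set on which $\omega$ is continuous.

### 2.3 The Dichotomy

**Theorem 2 (Dichotomy).** *Assume $\mathsf{NP}\ne\mathsf{RP}$ and fix $n$. An open class of stable kernels is efficiently learnable if and only if $\omega\ge0$ for all its members. In that case AR-UCB learns it with regret $\widetilde O(\sqrt T)$.*

The two directions are Theorems 5 and 8. On open classes, therefore, no polynomial-time planner succeeds where the myopic learner fails.

The tractable region is much larger than the non-negative one. The open set $\{\omega>0\}$ contains all stable non-negative kernels, since these have $\omega\ge1$. It also contains every stable kernel that is common to all actions, however oscillatory, since there $\omega=\bar\omega$. It thus contains a neighborhood of each of these kernels. In two natural cases the boundary is explicit.

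**Corollary 3 (Phase Transition).** *Assume $\mathsf{NP}\ne\mathsf{RP}$ and fix $n\ge2$.*

*(a) For $\Gamma_0\in(0,1)$, the class $\{\gamma:\Gamma(\gamma)\le\Gamma_0\}$ is efficiently learnable if and only if $n\Gamma_0\le1$.*

*(b) A stable kernel of order one has $\omega\ge0$ if and only if $\max_a\gamma_1(a)-\min_a\gamma_1(a)\le1$. If this fails, none of its neighborhoods is efficiently learnable.*

Part (a) is the model of Bacchiocchi et al. (2024) with the sign restriction removed.

## 3 REGRET ANALYSIS FOR NON-NEGATIVE MULTIPLIERS

Here we prove the positive direction. We first decompose the regret (Section 3.1) and then bound it (Section 3.2).

### 3.1 Regret Decomposition

Let $\rho_t=\max_a\mu_t(a)-\mu_t(a_t)$ be the learner's one-step regret. Bacchiocchi et al. (2024) derive a linear recurrence for the policy regret. We solve that recurrence while keeping track of signs.

**Lemma 4 (Signed Decomposition).** *Let $\mathbf a^*$ be any action sequence, possibly chosen in hindsight. Let $x^*$ be its rewards under the learner's noise realization. Then*

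$$\sum_{t=1}^T(x_t^*-x_t)\le\kappa\sum_{t=1}^T\rho_t+2\max_{t,a}|\mu_t(a)|\sum_{t=1}^Tw_t^T(\mathbf a^*)^-.$$

*If $\omega\ge0$, the last sum is at most $8kB^3$.*

So when $\omega\ge0$, the myopic policy is optimal up to an additive $\widetilde O(kB^5)$.

### 3.2 Regret Bound

For each action, AR-UCB keeps the Gram matrix and the ridge estimate

$$V_t(a)=\lambda_0I+\sum_{s\le t:\,a_s=a}z_{s-1}z_{s-1}^\top,\qquad\hat\theta_t(a)=V_t(a)^{-1}\sum_{s\le t:\,a_s=a}z_{s-1}x_s.$$

It plays a maximizer of $\langle\hat\theta_{t-1}(a),z_{t-1}\rangle+\beta_{t-1}(a)\|z_{t-1}\|_{V_{t-1}(a)^{-1}}$. We tune it with

$$\lambda_0=\frac1{4B^2},\qquad\beta_t(a)=1+\sqrt{2\log(nT^2)+\log\big(\det V_t(a)/\lambda_0^{k+1}\big)}.$$

**Theorem 5.** *Under Assumption 1, if $\omega\ge0$, then AR-UCB has regret $\widetilde O\big(Bk\sqrt{nT}+nkB^5\big)$.*

We have not optimized the polynomial factors. The next statement shows that the condition $\omega\ge0$ plays a computational role. It is a routine use of optimism with rare updates (Abbasi-Yadkori and Szepesvári, 2011) and of Lipschitz value functions (Osband and Van Roy, 2014).

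**Proposition 6.** *Under Assumption 1 alone, a computationally unbounded learner that knows the noise law attains regret $\widetilde O\big(B^2k\sqrt{nT}+nk^2B^4\big)$.*

## 4 HARDNESS FOR NEGATIVE MULTIPLIERS

The negative direction has two steps. We show that planning is hard when time-varying inputs are allowed (Section 4.1). We then make a time-invariant ARB generate those inputs by itself (Section 4.2).

### 4.1 Planning with External Inputs

We reduce from the following problem, in which $q$ is a constant.

> **Stencil-SAT.** The input consists of $N$, distinct offsets $r_1,\dots,r_q\in\{0,\dots,N\}$, and sets $S_1,\dots,S_N\subseteq\{\pm1\}^q$. Decide whether some $s\in\{\pm1\}^{2N}$ satisfies $s[i]:=(s_{i+r_1},\dots,s_{i+r_q})\in S_i$ for all $i\in[N]$.

For a suitable $q$ this is NP-complete, by the tableau proof of Cook's theorem (Cook, 1971). Write the tableau row by row, with a constant number of bits per cell. Every condition on it involves three adjacent cells in each of two consecutive rows. At the remaining positions $i$, take $S_i=\{\pm1\}^q$. By padding, we may assume $N$ is large.

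An *input table* $f=(f_t(a))$ is a finitely supported family of time-varying intercepts. Put $\|f\|=\sum_t\max_a|f_t(a)|$ and $f_{\mathbf a}=(f_t(a_t))_{t\ge1}$. Under a kernel $\gamma'$ and without noise, its total reward is

$$U(\mathbf a)=\mathbf 1^\top G'_{\mathbf a}f_{\mathbf a}.$$

**Lemma 7 (Hardness of Planning).** *Fix a rational stable kernel $\gamma$ with $\omega<0$. Given a Stencil-SAT instance with $N$ large, let $\varepsilon=N^{-6}$ and $Q=2^{q+2}$. In polynomial time one can compute a kernel $\gamma'$ and a rational table $f$ with the following properties.*

*(a) The kernel $\gamma'$ has order $O(N^2)$ and is obtained from $\gamma$ by adding $q2^q$ coefficients equal to $\pm\varepsilon$. The table is supported on the first $O(N^2)$ rounds, and $\|f\|=O(N^2)$.*

*(b) If the instance is satisfiable and $U(\mathbf a)\ge\max U-\varepsilon/4$, then $\mathbf a$ encodes a solution, namely $s_j=+1$ if and only if $a_{jQN}=1$.*

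The hypothesis $\omega<0$ supplies free bits. A positive input $1/\bar\omega$ and a negative input $1/\omega$ both earn exactly $1$ under their best continuations, so the planner is indifferent between them.

The difficulty lies in reading these bits. Each is followed by a transient that the planner controls, and for a general kernel we know nothing about the near-optimal transients. We read each bit at several places with coefficients that sum to zero. We also force those places to weight the transient almost identically. The transient then cancels, and only the bit remains.

### 4.2 From Planning to Regret

**Theorem 8.** *Let $\gamma$ be any stable kernel with $\omega<0$, and let $r>0$. Unless $\mathsf{NP}=\mathsf{RP}$, the class of stable kernels within distance $r$ of $\gamma$ is not efficiently learnable. This holds even if the intercepts are zero, the noise is symmetric and finitely supported in $[-1,1]$, and the learner is given the kernel and the noise law.*

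We store a scaled copy of $f$ in the far lags of the kernel, so that an isolated shock replays it. The learner could distort this replay by steering the shock's own transient. However, $\gamma'$ has only $O(1)$ non-zero lags. Hence, with inverse-polynomial probability, $O(1)$ further shocks cancel the transient exactly, whatever the learner does. A learner with low regret must solve the planning problem on a fair share of these occasions.

**Remark 1 (Scope).** The hard instances have growing order $k$, and their noise consists of shocks that become rarer as $k$ grows. We do not claim that the same boundary holds when the noise is restricted to be Gaussian.

## 5 THE PRICE OF NEGATIVE COEFFICIENTS

Theorem 8 forces an inverse-polynomial loss per round. This section shows that with many actions the loss is a constant per round, including under Gaussian noise.

**Theorem 9.** *There is an absolute constant $c>0$ such that the following holds for every fixed $\nu\in(0,1/2]$.*

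*(a) Suppose $\Gamma(\gamma)\le1/2$, $\max_a\sum_i\gamma_i(a)^-\le\nu$ and $|\xi_t|\le1$. Then AR-UCB with $B=k+1$ has regret at most $24\nu T+\widetilde O(\mathrm{poly}(n,k)\sqrt T)$.*

*(b) Fix $\delta>0$, and fix the noise to be standard Gaussian, Rademacher, or zero. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner has regret at most $c\nu T+\mathrm{poly}(n,k)T^{1-\delta}$ on all instances with $\Gamma(\gamma)\le\nu$. This holds even if it is given the parameters.*

For bounded noise, ignoring the signs and running AR-UCB thus gives the best worst-case loss per round available in polynomial time, up to a constant factor.

## 6 RELATED WORKS

We compare with three lines of work.

**Bandits with Temporal Structure** The closest work is Bacchiocchi et al. (2024), to whom the model, AR-UCB and the recurrence behind Lemma 4 are due. Charniauski and Zheng (2024) study AR-UCB empirically near and beyond instability. Chen et al. (2023) consider autoregressive rewards that the actions do not control. Choi et al. (2025) study latent linear dynamics with bilinear rewards and relate planning to quadratic optimization over a hypercube. To our knowledge, no computational lower bound for ARBs was known.

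**Complexity of Control and Learning** Many problems about switched linear systems are intractable (Blondel and Tsitsiklis, 2000). Wu and He (2020) prove that optimal switching between two stochastic matrices is NP-hard for a linear terminal objective. Their reduction designs both matrices freely. Ours may only perturb a prescribed stable scalar recursion, which is what allows it to locate an exact boundary. Simulating a learner to obtain $\mathsf{NP}=\mathsf{RP}$ is an established method (e.g., Kane et al., 2022). Kosoy and Pathak (2026) also derive hardness of learning from hardness of planning, for robust bandits.

**Online Learning in Nonlinear Systems** Osband and Van Roy (2014) and Kakade et al. (2020) obtain $\sqrt T$ regret for broad classes of dynamics, given a planning oracle. Theorem 2 identifies the open classes of ARBs on which such an oracle can be dispensed with.

## 7 CONCLUSIONS

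The sign of the worst-case multiplier decides whether an open class of autoregressive bandits is efficiently learnable. Where it is non-negative, myopic optimism attains $\sqrt T$ regret. Wherever it is negative, NP-hard instances lie arbitrarily close. Two questions remain open. One is the exact boundary under Gaussian noise. The other is whether, for a fixed number of actions, a polynomial-time learner can achieve any desired constant loss per round.

## A OMITTED PROOFS

### A.1 Proof of Lemma 1

(a) We have $G'=\sum_{j\ge0}(GD)^jG$ and $\|GD\|\le\kappa\|d\|\le1/2$. Summing the geometric series from $j=0$, $1$ and $2$ gives the three bounds.

(b) Let $\alpha=1/(4kB^2)$. The kernel $\tilde\gamma_i=e^{\alpha i}\gamma_i$ has impulse response $e^{\alpha t}h_t$. Moreover, $\|\tilde\gamma-\gamma\|\le B(e^{\alpha k}-1)\le1/(2B)$, so (a) gives the first claim. The second follows from $\alpha t\le e^{\alpha t}$.

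(c) For a constant action $a$, we have $\big(\sum_th_tx^t\big)\big(1-\sum_i\gamma_i(a)x^i\big)=1$ on $[0,1]$. The first factor is continuous, never vanishes, and equals $1$ at $x=0$. It is therefore positive at $x=1$. ∎

### A.2 Proof of Corollary 3

Let $P_\pm=\sum_i\max_a\gamma_i(a)^\pm$. We first show that $P_++P_-\le1$ implies $\omega\ge0$. This is clear if $P_-=0$. Otherwise, $G=I+GA$ gives

$$w^T_s=1+\sum_{i=1}^{T-s}\gamma_i(a_{s+i})\,w^T_{s+i}.$$

If all later weights lie in $[0,1/P_-]$, then $0\le w_s^T\le1+P_+/P_-\le1/P_-$. By backward induction all weights are non-negative. Letting $T\to\infty$ gives $\omega\ge0$.

(a) We have $P_++P_-\le\sum_{a,i}|\gamma_i(a)|\le n\Gamma_0$. So Theorem 5 applies when $n\Gamma_0\le1$.

If $n\Gamma_0>1$, pick $g\in(1/n,\Gamma_0)$ and an integer $\ell\ge2$. Let $\gamma_1(1)=g$, let $\gamma_{(a-1)\ell}(a)=-g$ for $a\ge2$, and let all other coefficients vanish. Play action $2$ at time $1$, action $a$ at time $(a-1)\ell$ for each $a\ge2$, and action $1$ otherwise. Then

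$$W\le1-(n-1)(g+\dots+g^\ell).$$

As $\ell\to\infty$, the right side tends to $(1-ng)/(1-g)<0$. Fix a large $\ell$ and apply Theorem 8 with $r=\Gamma_0-g$.

(b) Stability forces $|\gamma_1(a)|<1$. If the range of the coefficients is at most $1$, then $P_++P_-\le1$. Otherwise, play the action with the smallest coefficient once, and then the action with the largest one forever. This gives

$$W=1+\frac{\min_a\gamma_1(a)}{1-\max_a\gamma_1(a)}<0,$$

and Theorem 8 applies. ∎

### A.3 Proof of Lemma 4

Subtracting the two recursions gives

$$x_t^*-x_t=\sum_i\gamma_i(a_t^*)(x^*_{t-i}-x_{t-i})+\mu_t(a_t^*)-\mu_t(a_t).$$

The last difference equals $\rho_t-\rho_t^*$, where $\rho_t^*=\max_a\mu_t(a)-\mu_t(a_t^*)$. Hence

$$\sum_t(x_t^*-x_t)=\sum_tw_t^T(\mathbf a^*)(\rho_t-\rho_t^*).$$

The first claim follows from $|w_t^T|\le\kappa$, $\rho_t\ge0$ and $0\le\rho_t^*\le2\max_a|\mu_t(a)|$.

If $\omega\ge0$, then $w_t^T\ge-\sum_{j>T-t}\bar h_j$. Therefore $\sum_t(w_t^T)^-\le\sum_jj\bar h_j\le8kB^3$. ∎

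### A.4 Proof of Theorem 5

Put $u_t=\|z_{t-1}\|_{V_{t-1}(a_t)^{-1}}$, and note that $\sqrt{\lambda_0}\|\theta(a)\|_2\le1$. We apply two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11) to each action.

- With probability at least $1-T^{-2}$, we have $\|\hat\theta_t(a)-\theta(a)\|_{V_t(a)}\le\beta_t(a)$ for all $t$ and $a$.
- Deterministically, $\sum_t\min\{1,u_t^2\}\le2\sum_a\log\big(\det V_T(a)/\lambda_0^{k+1}\big)$.

Let $\mathcal G$ be the event that the confidence bounds hold and $\max_t|\xi_t|\le\sqrt{2\log(2T^3)}$. Then $\mathbb P(\mathcal G)\ge1-2T^{-2}$.

On $\mathcal G$ we have $|x_t|=\widetilde O(B)$. Consequently $|\mu_t(a)|\le\bar\mu=\widetilde O(B^2)$, $\beta_t(a)\le\bar\beta=\widetilde O(\sqrt k)$, and $\sum_t\min\{1,u_t^2\}=\widetilde O(nk)$. Only $\widetilde O(nk)$ rounds have $u_t>1$. Cauchy–Schwarz on the other rounds gives

$$\sum_t\min\{\bar\mu,\bar\beta u_t\}=\widetilde O\big(k\sqrt{nT}+nkB^2\big).\tag{2}$$

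So far, everything holds for any learner. For AR-UCB, optimism gives $\rho_t\le2\min\{\bar\mu,\bar\beta u_t\}$ on $\mathcal G$, and Lemma 4 yields the stated bound on this event.

The realized regret never exceeds $2B\sum_t(1+|\xi_t|)$. By Cauchy–Schwarz, the complement of $\mathcal G$ thus contributes $O(B)$. Finally, computing the indices only to accuracy $1/T$ adds $O(B)$ to the regret, so polynomial precision suffices. ∎

### A.5 Proof of Proposition 6

Let $\Theta$ be the set of parameters that satisfy Assumption 1. For $\vartheta\in\Theta$, let $J_s^\vartheta(z)$ be the optimal value of $s$ rounds from state $z$.

View policies as functions of the past noise. Changing the initial state from $z$ to $z'$ adds an input of total size at most $B\|z-z'\|_1$. Hence $J^\vartheta_s$ is $B^2$-Lipschitz in $\ell_1$. Starting from $z_0$, every policy has $\mathbb E|x_t|\le2B$, so

$$|J^\vartheta_{s+s'}(z_0)-J^\vartheta_s(z_0)-J^\vartheta_{s'}(z_0)|\le2kB^3.$$

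By Fekete's lemma there is a gain $g(\vartheta)\in[-2B,2B]$ with

$$|J_s^\vartheta(z)-s\,g(\vartheta)|\le2kB^3+B^2\|z-z_0\|_1.\tag{3}$$

The learner starts a new epoch whenever some $\det V_t(a)$ has doubled. It then picks $\vartheta\in\Theta$ within the confidence ellipsoids, maximizing $g$ up to $1/T$. If there is no such $\vartheta$, it picks any element of $\Theta$. During the epoch it follows the optimal policy of $\vartheta$ for the remaining horizon.

Let $e_t=|\langle\vartheta(a_t)-\theta(a_t),z_{t-1}\rangle|$. The Bellman equation and the Lipschitz bound give

$$\mathbb E\big[J^\vartheta_{T-t+1}(z_{t-1})-J^\vartheta_{T-t}(z_t)\big]\le\mathbb E\big[x_t+(1+B^2)e_t\big].$$

On $\mathcal G$ there are $\widetilde O(nk)$ epochs. Within an epoch each Gram matrix is at most twice its initial value, so $e_t\le3\min\{\bar\mu,\bar\beta u_t\}$. The differences on the left telescope within each epoch. By (3) and optimism, their sum on $\mathcal G$ is at least $J_T^\theta(z_0)-\widetilde O(nk^2B^3)$.

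Every summand is $O(kB^4(1+\max_t|\xi_t|))$, so the complement of $\mathcal G$ contributes $\widetilde O(kB^4)$. Now apply (2). ∎

### A.6 Proof of Lemma 7

Implicit constants depend only on $\gamma$ and $q$. Since $\omega<0<\bar\omega$, we have $n\ge2$. By Lemma 1(b), choose $L=O(\log N)$ with $\sum_{t>L}\bar h_t\le N^{-2}$.

For a sequence $\mathbf b=(b_0,b_1,\dots)$ define, using the kernel $\gamma$,

$$w_t(\mathbf b)=W(b_{t+1},b_{t+2},\dots),\qquad v_t(\mathbf b)=w_t(\mathbf b)\,\mathbb 1\{b_t=1\},$$

$$\Phi(\mathbf b)=\big(N+w_0(\mathbf b),\,v_1(\mathbf b),\dots,v_L(\mathbf b)\big).$$

The coordinates of $\Phi$ are indexed by $0,\dots,L$. Note that $\Phi(\mathbf b)$ does not depend on $b_0$.

**Step 1: a reference sequence.** By Lemma 1(b), the first $O(\log N)$ actions determine $W$ and $\Phi$ to any fixed inverse-polynomial accuracy. There are only polynomially many such prefixes. So in polynomial time we can approximate $\omega$ and $\bar\omega$. We can also find $\mathbf b^*$, equal to $1$ after $O(\log N)$ entries, such that $\Phi^*=\Phi(\mathbf b^*)$ satisfies

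$$\|\Phi^*\|_2^2\ge\max_{\mathbf b}\|\Phi(\mathbf b)\|_2^2-\varepsilon.$$

Expanding the square gives, for every $\mathbf b$,

$$\langle\Phi^*,\Phi^*-\Phi(\mathbf b)\rangle\ge\tfrac12\|\Phi(\mathbf b)-\Phi^*\|_2^2-\tfrac\varepsilon2.\tag{4}$$

This is the classical fact that farthest points are exposed (Straszewicz, 1935).

Let $w^*=w_0(\mathbf b^*)$. Comparing with a maximizer of $w_0$ gives $(N+w^*)^2+L\kappa^2+\varepsilon\ge(N+\bar\omega)^2$. Hence $w^*\ge\bar\omega-o(1)$.

**Step 2: the construction.** *Slot* $\sigma$ consists of the rounds $\sigma N+t$ with local times $0\le t<N$. Fix a bijection $\iota:\{\pm1\}^q\to\{2^q,\dots,2^{q+1}-1\}$, and put

$$\alpha=\tfrac12\big(1/\bar\omega-1/\omega\big),\qquad\alpha'=\tfrac12\big(1/\bar\omega+1/\omega\big).$$

Because $\omega<0$, we have $\alpha\bar\omega>1/2$. The table $f$ vanishes except in two kinds of slots.

*Variable slots.* Variable $j\in[2N]$ occupies slot $jQ$. At local time $0$, the input is $1/\bar\omega$ for action $1$ and $1/\omega$ for every other action. The selected input is therefore $\alpha s_j+\alpha'$, with $s_j$ as in the statement.

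*Test slots.* For $1-N\le i\le2N$ and $u\in\{\pm1\}^q$, test $(i,u)$ occupies slot $(i+N)Q+\iota(u)$. Its input for action $a$ is

$$\Phi_0^*+\varepsilon\tau_{i,u}\mathbb 1\{a=1\}\ \text{ at local time }0,\qquad\Phi_t^*\,\mathbb 1\{a=1\}\ \text{ at local times }t\in[L].$$

Call the test *active* if $i\in[N]$ and $u\in S_i$, and set

$$\tau_{i,u}=\begin{cases}-\alpha'\sum_lu_l-\alpha(q-1)&\text{if the test is active},\\-q(\alpha+|\alpha'|)&\text{otherwise}.\end{cases}$$

All other slots are *empty*.

For $l\in[q]$ and $u\in\{\pm1\}^q$, let $R_{l,u}=(N-r_l)Q+\iota(u)$. These numbers are positive and distinct. To obtain $\gamma'$, give action $1$ the additional coefficient $\varepsilon u_l$ at lag $NR_{l,u}$.

A shift by $R_{l,u}$ takes the slot of variable $j$ to that of test $(j-r_l,u)$. It takes any test slot to a slot whose residue modulo $Q$ lies in $[2^{q+1},2^{q+2}-2]$, and such a slot is empty.

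Property (a) holds once the $O(N\log N)$ non-zero inputs are rounded to multiples of $\varepsilon^2$. Rounding changes $U$ by $O(\varepsilon^2N^2)$. This is absorbed in the error term below, so we compute with the exact inputs.

**Step 3: first-order expansion.** Given $\mathbf a$, let $\mathbf b^\sigma$ be the actions in slot $\sigma$, followed by $1$ forever. Let $(y_t^\sigma)_{t\ge0}$ be the response of $\gamma$, from rest and under $\mathbf b^\sigma$, to the inputs of that slot alone. We also index slots by $j$ or by $(i,u)$.

By Lemma 1(a),

$$U(\mathbf a)=\mathbf 1^\top G_{\mathbf a}f_{\mathbf a}+\mathbf 1^\top G_{\mathbf a}D_{\mathbf a}G_{\mathbf a}f_{\mathbf a}+O(\varepsilon^2N^2).$$

Split $f$ by slots. By Lemma 1(b), the response to one slot has total size $e^{-\Omega(N)}$ after local time $N/2$. At local times $t\le N/2$, the column sums of $G_{\mathbf a}$ equal $w_t(\mathbf b^\sigma)$ up to $e^{-\Omega(N)}$. Hence, uniformly in $\mathbf a$,

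$$U(\mathbf a)=\sum_{\sigma}\sum_{t=0}^Lf_{\sigma N+t}(b_t^\sigma)\,w_t(\mathbf b^\sigma)+\varepsilon\sum_\sigma\sum_{l,u}u_l\sum_{t\ge0}y_t^\sigma\,v_t(\mathbf b^{\sigma+R_{l,u}})+O(\varepsilon^2N^2).$$

Substituting the inputs, we obtain

$$U(\mathbf a)=U_0+\sum_jy_0^j\,w_0(\mathbf b^j)+\sum_{i,u}\langle\Phi^*,\Phi(\mathbf b^{i,u})\rangle+\varepsilon C(\mathbf a)+\varepsilon E(\mathbf a)+O(\varepsilon^2N^2).\tag{5}$$

Here $U_0$ does not depend on $\mathbf a$, and

$$C(\mathbf a)=\sum_{i,u}\tau_{i,u}\,v_0(\mathbf b^{i,u})+\sum_j\sum_{l,u}u_l\sum_{t\ge0}y_t^j\,v_t(\mathbf b^{j-r_l,u}).$$

The term $E$ collects the coupling terms whose source $\sigma$ is a test slot. In it we omit the inputs $\varepsilon\tau_{i,u}$, at a cost of $O(\varepsilon^2N)$. The remaining input of a test at local time $0$ is the same for all actions. So $E$ depends only on the actions in empty slots and on the actions at local times $t\ge1$ in test slots. Both $C$ and $E$ are $O(N^2)$.

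Since $\omega\le w_0\le\bar\omega$ and $\omega<0<\bar\omega$, we have

$$y_0^j\,w_0(\mathbf b^j)\le1.\tag{6}$$

For *either* value of $s_j$, equality is attainable up to $e^{-\Omega(N)}$. It suffices to continue with a maximizer of $W$ if $s_j=+1$, and with a minimizer if $s_j=-1$.

**Step 4: the tests are aligned.** Suppose $U(\mathbf a)\ge\max U-\varepsilon/4$. Compare $\mathbf a$ with a sequence that nearly attains (6) in every variable slot and plays $\mathbf b^*$ in every test slot. By (5) and (6),

$$\sum_{i,u}\langle\Phi^*,\Phi^*-\Phi(\mathbf b^{i,u})\rangle\le O(\varepsilon N^2).$$

There are $O(N)$ tests, so (4) gives

$$\|\Phi(\mathbf b^{i,u})-\Phi^*\|_2=O(N\sqrt\varepsilon)=O(N^{-2})\quad\text{for every test.}\tag{7}$$

**Step 5: the transients cancel.** Consider any sequence that satisfies (7), and fix a variable $j$. We have $|y_t^j|=O(\bar h_t)$, so the terms of $C$ with $t>L$ contribute $O(N^{-2})$. The terms with $1\le t\le L$ contribute

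$$\Big(\sum_{l,u}u_l\Big)\sum_{t=1}^Ly_t^j\,\Phi_t^*+O(N^{-2})=O(N^{-2}),$$

because $\sum_uu_l=0$. Also $v_0(\mathbf b^{i,u})=w^*\mathbb 1\{b_0^{i,u}=1\}+O(N^{-2})$. With the convention $y_0^j=0$ for $j\notin[2N]$, it follows that

$$C=w^*\sum_{i,u}\mathbb 1\{b_0^{i,u}=1\}\,F_{i,u}+O(1/N),\qquad F_{i,u}=\tau_{i,u}+\sum_lu_l\,y_0^{i+r_l}.$$

An inactive test has $F_{i,u}\le0$. An active test has $F_{i,u}=\alpha(\langle u,s[i]\rangle-q+1)$. This equals $\alpha$ if $s[i]=u$ and is negative otherwise. Writing $\mathrm{sat}(s)$ for the number of satisfied constraints, we conclude that

$$C\le\alpha w^*\,\mathrm{sat}(s)+O(1/N).$$

Equality holds up to $O(1/N)$ if $b_0^{i,u}=1$ exactly when $F_{i,u}>0$.

**Step 6: an exchange.** Suppose that $s'$ is a solution, but that the assignment $s$ encoded by $\mathbf a$ is not. Form $\mathbf a'$ by two changes. In the variable slots, encode $s'$ and nearly attain (6). In each test slot, reset the first action, choosing action $1$ exactly when $F_{i,u}>0$ under $s'$.

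These changes preserve $E$ and every $\Phi(\mathbf b^{i,u})$, and hence (7). By (5), (6) and Step 5,

$$U(\mathbf a')-U(\mathbf a)\ge\varepsilon\big(\alpha w^*-o(1)\big)\ge\varepsilon\big(\tfrac12-o(1)\big)>\varepsilon/4.$$

This contradicts the near-optimality of $\mathbf a$ and proves (b). ∎

### A.7 Proof of Theorem 8

By continuity of $\omega$, we may assume that $\gamma$ is rational, after halving $r$. Fix an integer $B\ge\max\{2\kappa,\|\gamma\|+1\}$. Suppose an efficient learner exists. Given a Stencil-SAT instance, take $\gamma'$, $f$ and $\varepsilon$ from Lemma 7. Let $k'$ be the order of $\gamma'$, and set

$$\eta=N^{-11},\qquad H=N^3,\qquad p=N^{-21}.$$

**Step 1: the ARB.** The intercepts are zero, and the kernel is

$$\gamma''_i=\gamma'_i\quad(i\le k'),\qquad\gamma''_{k'+t}=\eta f_t\quad(t\ge1).$$

It has order $k=O(N^2)$, and $\|\gamma''-\gamma\|=O(N^{-6})$. For large $N$ it lies in the given ball, and both $\gamma'$ and $\gamma''$ satisfy Assumption 1.b with our $B$. By Lemma 1(b), their impulse responses have total size $e^{-\Omega(N)}$ beyond lag $H/2$.

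Let $K=O(N^6)$ be a common denominator of $1/B$ and of all the numbers $\gamma_i'(a)/B$. With probability $1-p$ the noise is $0$. Otherwise it is uniform on the multiples of $1/K$ in $[-1,1]$. All rewards are rationals of polynomial length, so the ARB can be simulated in polynomial time.

**Step 2: triggers.** Divide the horizon into blocks of $3H$ rounds. Let $t_0$ be the $(H+1)$-th round of a block. Call the block *triggered* if its first $H$ noises vanish and

$$\xi_{t_0}=1/B,\qquad\xi_{t_0+i}=-\gamma'_i(a_{t_0+i})/B\quad\text{for }i\in[k'].$$

Each required value is determined before the corresponding noise is drawn. It can be non-zero only in a fixed set of $O(1)$ rounds. So, for every learner, each block is triggered with probability at least

$$p_0=(1-p)^{3H}\Big(\frac p{2K+1}\Big)^{O(1)}=N^{-O(1)}.$$

The *window* of the block consists of the $H$ rounds after $t_0+k'$. Call the block *solved* if the learner's actions in the window encode a solution in the sense of Lemma 7(b).

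Consider the response to the trigger noises alone. By induction, it equals $1/B$ at $t_0$ and $0$ in the next $k'$ rounds. In round $t_0+k'+t$, the value at $t_0$ enters through the coefficient $\eta f_t$. So from the start of the window, the response is $(\eta/B)\,G''_{\mathbf b}f_{\mathbf b}$, where $\mathbf b$ lists the actions from that point on.

Lemma 1(a) gives $\|G''-G'\|\,\|f\|=O(\eta N^4)=o(\varepsilon)$. The response from the start of the window to the horizon therefore sums to

$$\frac\eta B\big(U(\mathbf b)+o(\varepsilon)\big).\tag{8}$$

Actions after the window, and truncation at the horizon, affect this only by $e^{-\Omega(N)}$.

**Step 3: a competing policy.** Assume the instance is satisfiable, and let $\mathbf a^\star$ maximize $U$. Define a policy $\pi'$ that knows the model. It recovers the noises from its own rewards and runs a copy of the learner on those noises. It plays the copy's actions, except that in the window of each triggered block it plays the first $H$ actions of $\mathbf a^\star$. This is a valid policy, because a trigger is complete before its window starts.

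We pass from the learner's actions to those of $\pi'$ one triggered window at a time. By (1), each replacement changes the total reward by $\sum_s\xi_s\,\Delta w_s^T$, where $\Delta w_s^T$ is the change in the weight. The noises contribute as follows.

- Noises after the window contribute nothing.
- Noises before the block precede the window by at least $H$ rounds, so they contribute at most $e^{-\Omega(N)}$ in absolute value. The first $H$ noises of the block vanish.
- Noises in the window contribute at least $-2B\sum|\xi_s|$. Given the trigger, this has expectation at least $-2BpH=-o(\eta\varepsilon)$.
- By (8) and Lemma 7(b), the trigger noises contribute at least $\frac{\eta\varepsilon}{4B}\mathbb 1\{\text{the block is not solved}\}-o(\eta\varepsilon)$.

All the $o(\cdot)$ terms are uniform over blocks and over $T$.

**Step 4: the algorithm.** Suppose the probability that some block is solved is below $p_0/2$. Then each block, given that it is triggered, is unsolved with probability at least $1/2$. Step 3 yields

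$$R(\pi,T)\ge J_T(\pi')-J_T(\pi)\ge\frac T{3H}\cdot\frac{p_0\,\eta\varepsilon}{9B}=\frac T{N^{O(1)}}.$$

For a large enough $T=\mathrm{poly}(N)$, divisible by $3H$, this contradicts the learner's guarantee.

So, on a satisfiable instance, one simulation produces a solution with probability at least $p_0/2$. Repeat the simulation $O(1/p_0)$ times, and accept only after verifying a solution. This places Stencil-SAT in $\mathsf{RP}$. ∎

### A.8 Proof of Theorem 9

**Part (a).** Let $A^+$ and $G^+$ be the matrices of the kernel $(\gamma_i(a)^+)$ along a comparator sequence. Then $G^+\ge0$ entrywise, and $G-G^+=G(A-A^+)G^+$. The absolute row sums of this product are at most $2\cdot\nu\cdot2$. Hence $\sum_t(w_t^T)^-\le4\nu T$.

Also $|x_t|\le4$ and $|\mu_t(a)|\le3$. Lemma 4 and the bound on $\sum_t\rho_t$ from Appendix A.4 finish the proof.

**Part (b).** We use the hardness of gap Max-Cut (Håstad, 2001). There are absolute constants $c_0,g\in(0,1)$ such that, for a multigraph with $M$ edges, it is NP-hard to distinguish two cases:

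- YES: some cut has at least $(c_0+g)M$ edges.
- NO: every cut has at most $c_0M$ edges.

Number the edges $0,\dots,M-1$. After adding isolated vertices, the graph has $N\ge M$ vertices, with $N$ large. Below, $o(1)$ refers to $N\to\infty$ with $\nu$ fixed. Put $k=MN^3$, $c_1=g/2048$ and $c=gc_1/128$. The horizon $T$ is a sufficiently large multiple of $Nk$, polynomial in $N$.

*Step 1: the ARB.* Choose disjoint *cells* $I_v\subseteq\mathbb Z_k$ of size $MN$, one for each vertex. Together they cover $k/N$ residues.

Fix a rational $p\in[c_1\nu/2,c_1\nu]$. Let $P\subseteq\mathbb Z_k$ contain each residue independently with probability $p$. By the bounded differences inequality, with probability $1-o(1)$ we have $pk/2\le|P|\le2pk$ and $|P\cap(P+\phi)|\le2p^2k$ for all $\phi\ne0$. The reduction checks these conditions and rejects if they fail. Since $p\le1/8$, they imply

$$|P\,\triangle\,(P+\phi)|\ge|P|\quad\text{for all }\phi\ne0.\tag{9}$$

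Set $\lambda=2|P|/k\in[p,4p]$. For a sequence $x$, a round $t$, a residue $j$ and a set $S\subseteq\mathbb Z_k$, let

$$\mathrm{av}_{t,j}(x;S)=\frac1{|S|}\sum_{i\in[k]:\ j-i\in S}x_{t-i}.$$

The actions are triples $a=(y,j,\varsigma)\in\{0,1\}\times\mathbb Z_k\times\{\pm1\}$. If edge number $j\bmod M$ is $uv$, define

$$\ell_{t,a}(x)=\mathrm{av}_{t,j}(x;P)+\tfrac\varsigma8\big(\mathrm{av}_{t,j}(x;I_u)-\mathrm{av}_{t,j}(x;I_v)\big).$$

Under action $a_t=(y_t,j_t,\varsigma_t)$, the reward is

$$x_t=-y_t-\lambda\,\ell_{t,a_t}(x)+\xi_t.$$

The coefficients of $\ell_{t,a}$ do not depend on $t$. They have $\ell_1$ norm at most $5/4$ and $\ell_2$ norm $O(N^{-1/2})$. So this is an ARB with $\Gamma\le5p\le\nu$.

*Step 2: the value of a policy.* Let $\zeta=\max_{t\le T,a}|\ell_{t,a}(\xi)|$. The subgaussian maximal inequality gives $\mathbb E\zeta=O(\sqrt{\log(nT)/N})=o(1)$.

Write $x=-y+\xi+e$, so that $e_t=\lambda\ell_{t,a_t}(y-\xi-e)$. Then $\|e\|_\infty\le2\lambda(5/4+\zeta)$, and therefore

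$$|e_t-\lambda\ell_{t,a_t}(y)|\le4\lambda^2+2\lambda\zeta.$$

Let $Y_t=\{j_t-i:i\in[k],\ y_{t-i}=1\}\subseteq\mathbb Z_k$. With $uv$ the edge used at round $t$, define

$$d_t=\frac{|Y_t\triangle P|}{|P|},\qquad\chi_t=\varsigma_t\frac{|Y_t\cap I_u|-|Y_t\cap I_v|}{MN},\qquad Z=\frac1T\sum_{t=1}^T(\chi_t-4d_t).$$

The score $Z\le1$ is a function of the actions alone. Since $2|Y_t\cap P|-|Y_t|=|P|-|Y_t\triangle P|$, we have

$$\lambda\ell_{t,a_t}(y)-|Y_t|/k=\tfrac\lambda8(4+\chi_t-4d_t).$$

Moreover, $\sum_ty_t=\sum_t|Y_t|/k+O(k)$. Every policy therefore satisfies

$$\Big|\frac{8J_T(\pi)}{\lambda T}-4-\mathbb EZ\Big|\le32\lambda+o(1).\tag{10}$$

*Step 3: YES instances.* Let $Y$ agree with $P$ outside the cells, and let it contain exactly the cells of one side of a maximum cut. Play $j_t=t\bmod k$ and $y_t=\mathbb 1\{j_t\in Y\}$, with the better sign $\varsigma_t$.

For $t>k$ we have $Y_t=Y$, so $d_t=o(1)$. In addition, $\chi_t$ indicates whether the current edge is cut. Thus $Z\ge c_0+g-o(1)$.

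*Step 4: NO instances.* Fix any action sequence. Call round $t$ *good* if $d_t<1/4$. The other rounds contribute at most $0$ to $Z$.

Let $\phi_t=t-j_t\bmod k$. The set $Y_t+\phi_t$ consists of the residues of those of the last $k$ rounds in which $y=1$. It changes by at most one element per round.

Split time into groups of $M$ consecutive rounds. Two good rounds $t,t'$ in one group satisfy

$$|(P+\phi_t)\,\triangle\,(P+\phi_{t'})|<|P|/2+M<|P|.$$

By (9), $\phi_t=\phi_{t'}$. Hence the good rounds of a group use distinct edges, and $|Y_t\triangle Y_{t'}|\le M$.

Let $\bar y_v=|Y_t\cap I_v|/(MN)\in[0,1]$, evaluated at the first good round of the group. The sum of $\chi_t$ over the good rounds of the group is at most

$$\sum_{uv}|\bar y_u-\bar y_v|+2M/N.$$

By convexity, the sum over edges is at most the maximum cut. Therefore $Z\le c_0+2/N$ for every action sequence.

*Step 5: the algorithm.* Simulate the learner and accept if $Z\ge c_0+g/4$. Gaussian rewards, read to polynomial precision, can be simulated up to negligible total variation error.

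By Step 4, a NO instance is never accepted. On a YES instance, Step 3 and (10) give

$$\mathbb EZ\ge c_0+g-64\lambda-\frac{8R(\pi,T)}{\lambda T}-o(1)\ge c_0+g/2.$$

Here we used $64\lambda\le g/8$ and $8c\nu/\lambda\le g/8$, and that $\mathrm{poly}(n,k)T^{-\delta}=o(1)$ by the choice of $T$. Since $Z\le1$, the test accepts with probability at least $g/4-o(1)$. A constant number of repetitions gives $\mathsf{NP}=\mathsf{RP}$. ∎
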